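# PROJECT AND REPAIR: AN ELEMENTARY PROOF OF TROPP'S RELAXATION THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp proved that the $\ell_1$ relaxations of subset selection and of error-constrained sparse approximation select only optimal atoms, provided that the optimal atoms have a positive Exact Recovery Coefficient and the parameter is chosen suitably. The relaxed solutions are also unique and close to the optimal ones. This note proves both theorems over the complex field, with the original hypotheses and constants. A vector that uses a wrong atom is projected onto the span of the right ones, which lowers its $\ell_1$ norm. If the projection violates an error constraint, part of the saving pays for a step toward the least-squares fit. The argument requires no subgradients, Lagrange multipliers, dual certificates or noiseless recovery theorem.

## 1. Introduction

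The report *Just Relax* [Tro04b] compares two combinatorial approximation problems with their convex relaxations. Its main result accordingly has two parts:

1. a theorem for subset selection, where the approximation error is penalized (Theorem 5.2 there);
2. a theorem for sparse approximation, where the approximation error is constrained (Theorem 6.3 there).

In both, the substantial assertion is that the relaxation uses no atom outside the optimal set. We prove this by writing down a better competitor for any vector that does.

⋆ ⋆ ⋆ ⋆ ⋆

The earlier proofs known to us rely on three techniques.

1. *Projection.* For the penalized problem, the report compares a minimizer with its projection onto the optimal atoms. It invokes the noiseless recovery theorem of [Fuc04, Tro04a] to exclude a degenerate case, and it uses complex subdifferentials to locate the coefficients.
2. *Witnesses.* The now standard proof solves the problem restricted to the optimal atoms and extracts a subgradient. It checks that this subgradient certifies optimality in the full problem, and then rules out other minimizers [Fuc05, Tro06, Tro09, Wai09].
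3. *Multipliers.* The constrained problem is reduced to the penalized one through the Karush–Kuhn–Tucker conditions. This requires a lower bound on an unknown multiplier and a further argument for uniqueness [Tro04b, Tro06].

We retain Tropp's projection and add one step, which we call *repair*. It rests on the inequality $R^2+2Rh<(R+h)^2$, and it replaces the entire reduction in item 3. We also show that the projection needs neither of the auxiliary tools in item 1. Both theorems then follow from the triangle inequality and the expansion of a square. The proofs use no cited result.

Section 2 states the problems and discusses earlier work. Section 3 fixes the linear algebra, and Section 4 contains the three lemmata. The theorems are proved in Sections 5 and 6. Section 7 applies the same argument to a nonconvex program.

## 2. Sparse Approximation and Convex Relaxation

### 2.1. The Dictionary.

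A *dictionary* is a finite family $\{\varphi_\omega:\omega\in\Omega\}$ of unit vectors in $\mathbb C^d$, called *atoms*. They form the columns of a matrix $\Phi$. The *coherence* is $\mu=\max_{\lambda\ne\omega}|\langle\varphi_\lambda,\varphi_\omega\rangle|$. Throughout, $s\in\mathbb C^d$ is an arbitrary fixed signal, and
$$E(b)=\|s-\Phi b\|_2^2$$
is the squared error of a coefficient vector $b\in\mathbb C^\Omega$. We write $\|b\|_0=|\operatorname{supp}(b)|$, and we say that $b$ is *supported on* $\Lambda$ if $\operatorname{supp}(b)\subset\Lambda$. Such vectors are identified with elements of $\mathbb C^\Lambda$.

### 2.2. The Subset Selection Problem.

For thresholds $\tau>0$ and $\gamma>0$, the problem and its relaxation are
$$\min_c\; E(c)+\tau^2\|c\|_0, \tag{2.1}$$
$$\min_b\; \tfrac12E(b)+\gamma\|b\|_1. \tag{2.2}$$
In terms of coherence, the first theorem specializes as follows.

**Theorem A** (Tropp [Tro04b, Theorem A]). *Let $c_{\rm opt}$ solve (2.1), with $\mu\|c_{\rm opt}\|_0\le\frac13$. For $\gamma=2\tau$, problem (2.2) has exactly one solution $b_\star$. It satisfies $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$ and $\|b_\star-c_{\rm opt}\|_\infty\le3\tau$.*

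### 2.3. Sparse Approximation with an Error Constraint.

For tolerances $\varepsilon\ge0$ and $\delta\ge0$, the problem and its relaxation are
$$\min_c\;\|c\|_0\quad\text{subject to}\quad E(c)\le\varepsilon^2, \tag{2.3}$$
$$\min_b\;\|b\|_1\quad\text{subject to}\quad E(b)\le\delta^2. \tag{2.4}$$
As in [Tro04b, (6.2)], ties in (2.3) are broken by the error: a *solution* has the least error among the sparsest feasible vectors.

**Theorem B** (Tropp; see [Tro04b, Theorem C and Corollary 6.6]). *Let $c_{\rm opt}$ solve (2.3), with $\|c_{\rm opt}\|_0\le m$ and $m\mu\le\frac13$. For $\delta\ge\varepsilon\sqrt{1+6m}$, problem (2.4) has exactly one solution $b_\star$. It satisfies $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$ and $\|b_\star-c_{\rm opt}\|_2\le\delta\sqrt{3/2}$.*

By compactness, (2.2) always has a solution, and (2.4) has one whenever it is feasible.

### 2.4. A Brief History.

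The noiseless theory behind these results is due to Fuchs [Fuc04] and Tropp [Tro04a]. Support theorems with noise, under coherence hypotheses, were also obtained by Donoho, Elad and Temlyakov [DET06] and by Fuchs [Fuc05]. The journal version [Tro06] of the report argues from the restricted minimizer, and the proof of its main lemma is completed in [Tro09]. Wainwright [Wai09] developed this approach into the primal–dual witness method. It has been adapted to nonsmooth error constraints [DPFJ16] and remains in use [MP26].

The closest antecedent of this note is the original report. The projected competitor of Lemma 4.1 and the two estimates for it come from [Tro04b, Section 4.2]. Lemma 4.4 and the contents of Section 3 are standard, and we prove them for completeness. Restoring feasibility by moving toward a known feasible point is an old device in the theory of error bounds; see Robinson [Rob75]. Our contribution is the observation that this step costs less than the projection saves, under exactly Tropp's hypothesis. We have not seen this proof elsewhere.

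## 3. Dictionaries, Matrices and Geometry

### 3.1. Sub-dictionaries.

Let $\Lambda\subset\Omega$ index a *sub-dictionary*, that is, a linearly independent set of atoms. Let $\Phi_\Lambda$ be the corresponding submatrix, and put
$$G=\Phi_\Lambda^*\Phi_\Lambda,\qquad \Phi_\Lambda^+=G^{-1}\Phi_\Lambda^*,\qquad P=\Phi_\Lambda\Phi_\Lambda^+,\qquad c_\Lambda=\Phi_\Lambda^+s,\qquad r=s-Ps.$$
Thus $P$ is the orthogonal projector onto the span of the sub-dictionary, $c_\Lambda$ is the least-squares fit, and the residual $r$ is orthogonal to that span. Every $z$ supported on $\Lambda$ satisfies
$$z=\Phi_\Lambda^+\Phi z, \tag{3.1}$$
$$E(z)=\|r\|_2^2+\|\Phi(z-c_\Lambda)\|_2^2. \tag{3.2}$$
Since $\Phi_\Lambda$ is injective, (3.2) shows that $E$ is strictly convex on $\mathbb C^\Lambda$.

**Proposition 3.1.** *If $c_{\rm opt}$ solves (2.1) or (2.3), then $\Lambda=\operatorname{supp}(c_{\rm opt})$ indexes a sub-dictionary, and $c_{\rm opt}=c_\Lambda$.*

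*Proof.* A linear dependence among the atoms would let us cancel a coefficient without changing the error. So they are independent. If $c_{\rm opt}\ne c_\Lambda$, then $c_\Lambda$ has a smaller error by (3.2) and a support that is no larger, contrary to optimality. ∎

### 3.2. Three Constants.

Write $\|\cdot\|_{p,q}$ for the operator norm from $\ell_p$ to $\ell_q$. Define
$$\eta=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^+\varphi_\omega\|_1,\qquad \rho=\|\Phi^*r\|_\infty,\qquad \kappa=\|\Phi_\Lambda^+\|_{2,1}.$$
The number $\eta$ is Tropp's *Exact Recovery Coefficient* $\operatorname{ERC}(\Lambda)$. His *maximum correlation* is $\operatorname{maxcor}(r)=\rho/\|r\|_2$, which is at most one. We set $\operatorname{maxcor}(0)=0$, and we take empty maxima and norms of empty matrices to be zero.

### 3.3. Coherence Estimates.

The following bounds, from [Tro04b, Section 3], serve only to deduce Theorems A and B from the general theorems.

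**Proposition 3.2.** *If $|\Lambda|\le m$ and $m\mu\le\frac13$, then*
$$\|G^{-1}\|_{\infty,\infty}\le\tfrac32,\qquad \eta\ge\tfrac12,\qquad \|\Phi_\Lambda^+\|_{2,2}^2\le\tfrac32,\qquad \kappa^2\le\tfrac32m.$$

*Proof.* The Hermitian matrix $G-I$ has absolute row sums at most $\frac13$. Hence $\|G-I\|_{p,p}\le\frac13$ for $p=1,2,\infty$, and the Neumann series gives $\|G^{-1}\|_{p,p}\le\frac32$. For $\omega\notin\Lambda$ we obtain $\|\Phi_\Lambda^+\varphi_\omega\|_1\le\frac32m\mu\le\frac12$. Finally, $\|\Phi_\Lambda^+\|_{2,2}^2=\|G^{-1}\|_{2,2}$ and $\kappa\le\sqrt m\,\|\Phi_\Lambda^+\|_{2,2}$. ∎

## 4. Fundamental Lemmata

In Sections 4.1 and 4.2, $\Lambda$ indexes an arbitrary sub-dictionary.

### 4.1. Projection.

Projecting onto the sub-dictionary saves $\ell_1$ norm, and the saving controls any increase in the error.

**Lemma 4.1** (Projection). *Assume $\eta>0$, and let $b$ be a vector that is not supported on $\Lambda$. Put $x=\Phi_\Lambda^+\Phi b$ and $\sigma=\|b\|_1-\|x\|_1$. Then $\sigma>0$, and for every $\gamma\ge\rho/\eta$,*
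$$E(x)\le E(b)+2\gamma\sigma. \tag{4.1}$$
*The inequality is strict if $\gamma>0$.*

*Proof.* Let $t=\sum_{\omega\notin\Lambda}|b_\omega|>0$. In the sum $x=\sum_\omega b_\omega\Phi_\Lambda^+\varphi_\omega$, the vector $\Phi_\Lambda^+\varphi_\omega$ has $\ell_1$ norm one for $\omega\in\Lambda$ and at most $1-\eta$ otherwise. The triangle inequality gives $\sigma\ge\eta t>0$.

Let $w=\Phi b-\Phi x=(I-P)\Phi b$. Since $(I-P)(s-\Phi x)=r$, expanding $E(b)=\|(s-\Phi x)-w\|_2^2$ gives
$$E(x)-E(b)=2\operatorname{Re}\langle r,\Phi b\rangle-\|w\|_2^2. \tag{4.2}$$
The atoms in $\Lambda$ are orthogonal to $r$, so $|\langle r,\Phi b\rangle|\le\rho t\le\gamma\sigma$. This proves (4.1), strictly if $w\ne0$. If $w=0$, then $E(x)=E(b)$, so (4.1) is again strict when $\gamma>0$. ∎

The strict inequality reads $\frac12E(x)+\gamma\|x\|_1<\frac12E(b)+\gamma\|b\|_1$. We have therefore proved Tropp's Correlation Condition Lemma, including its boundary case.

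**Corollary 4.2.** *If $\eta>0$, $\gamma>0$ and $\rho\le\gamma\eta$, then every solution of (2.2) is supported on $\Lambda$.*

### 4.2. Repair.

Within the sub-dictionary, excess error can be removed by a short step toward $c_\Lambda$.

**Lemma 4.3** (Repair). *Let $\delta^2=\|r\|_2^2+R^2$ with $R\ge0$, and let $h>0$. If $x$ is supported on $\Lambda$ and $E(x)\le\delta^2+2Rh$, then some $y$ supported on $\Lambda$ satisfies*
$$E(y)\le\delta^2\qquad\text{and}\qquad\|\Phi(y-x)\|_2<h.$$

*Proof.* Let $D=\|\Phi(x-c_\Lambda)\|_2$. By (3.2),
$$D^2\le R^2+2Rh<(R+h)^2.$$
If $D\le R$, take $y=x$. Otherwise take $y=c_\Lambda+(R/D)(x-c_\Lambda)$, for which $E(y)=\delta^2$ and $\|\Phi(y-x)\|_2=D-R<h$. ∎

### 4.3. Changing One Coefficient.

A single computation bounds the residual correlations in both penalized problems.

**Lemma 4.4.** *If $b$ solves (2.1), then $\|\Phi^*(s-\Phi b)\|_\infty\le\tau$. If $b$ solves (2.2), then $\|\Phi^*(s-\Phi b)\|_\infty\le\gamma$.*

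*Proof.* Fix $\omega$, and write $\varphi_\omega^*(s-\Phi b)=\beta e^{i\theta}$ with $\beta\ge0$. Adding $he^{i\theta}$ to $b_\omega$, where $h\ge0$, changes $E$ by $h^2-2h\beta$. With $h=\beta$, the objective of (2.1) increases by at most $\tau^2-\beta^2$, so optimality forces $\beta\le\tau$. The objective of (2.2) increases by at most $\frac12h^2+h(\gamma-\beta)$, so taking $h$ small forces $\beta\le\gamma$. ∎

## 5. Subset Selection

### 5.1. Results.

Let $c_{\rm opt}$ solve (2.1). By Proposition 3.1, the notation of Section 3 applies to $\Lambda=\operatorname{supp}(c_{\rm opt})$, and $c_{\rm opt}=c_\Lambda$.

**Theorem 5.1** (Relaxed Subset Selection; Tropp). *Assume $\operatorname{ERC}(\Lambda)>0$, and let $b_\star$ solve (2.2) with $\gamma\ge\tau/\operatorname{ERC}(\Lambda)$. Then*

- *(a) $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$;*
- *(b) $\|b_\star-c_{\rm opt}\|_\infty\le\gamma\,\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}$;*
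- *(c) $b_\star(\lambda)\ne0$ whenever $|c_{\rm opt}(\lambda)|$ exceeds the bound in (b);*
- *(d) $b_\star$ is the only solution of (2.2).*

The case $\gamma=\tau/\operatorname{ERC}(\Lambda)$ is [Tro04b, Theorem 5.2]. Theorem A follows from Proposition 3.2. For an orthonormal dictionary we have $\eta=1$ and $G=I$, so $\gamma=\tau$ is admissible and the bound in (b) is then $\tau$.

### 5.2. Proof.

Lemma 4.4, applied to $c_{\rm opt}$, gives $\rho\le\tau\le\gamma\eta$. Corollary 4.2 yields (a). By (3.1),
$$c_{\rm opt}-b_\star=\Phi_\Lambda^+(s-\Phi b_\star)=G^{-1}\Phi_\Lambda^*(s-\Phi b_\star).$$
Lemma 4.4, applied to $b_\star$, now gives (b), and (c) is immediate. All solutions lie in $\mathbb C^\Lambda$, where the objective is strictly convex, so (d) holds. ∎

### 5.3. Comparison with Earlier Proofs.

For this theorem the idea is Tropp's, and the simplification consists in removing machinery. His appeal to the noiseless recovery theorem becomes the last sentence of the proof of Lemma 4.1. His subdifferential analysis of restricted minimizers becomes the last sentence of the proof of Lemma 4.4. In contrast with a witness proof, no auxiliary problem is solved and no certificate is checked. The argument treats all minimizers at once, even when $\rho=\gamma\eta$, where strict dual feasibility can fail.

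## 6. Sparse Approximation with an Error Constraint

### 6.1. Results.

Let $c_{\rm opt}$ solve (2.3), and put $\Lambda=\operatorname{supp}(c_{\rm opt})$. Proposition 3.1 gives $c_{\rm opt}=c_\Lambda$, so $r=s-\Phi c_{\rm opt}$.

**Theorem 6.1** (Relaxed Sparse Approximation; Tropp). *Assume $\operatorname{ERC}(\Lambda)>0$, and let $b_\star$ solve (2.4) with*
$$\delta\ \ge\ \left[1+\left(\frac{\operatorname{maxcor}(r)\,\|\Phi_\Lambda^+\|_{2,1}}{\operatorname{ERC}(\Lambda)}\right)^2\right]^{1/2}\varepsilon. \tag{6.1}$$
*Then*

- *(a) $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$;*
- *(b) $\|b_\star\|_0$ is at least the optimal value of (2.3) at tolerance $\delta$;*
- *(c) $\|b_\star-c_{\rm opt}\|_2\le\delta\,\|\Phi_\Lambda^+\|_{2,2}$;*
- *(d) $b_\star$ is the only solution of (2.4).*

This is [Tro04b, Theorem 6.3]. Theorem B follows because Proposition 3.2 gives $(\kappa/\eta)^2\le6m$ and $\|\Phi_\Lambda^+\|_{2,2}\le\sqrt{3/2}$. The case $\varepsilon=\delta=0$ is included, so noiseless recovery is a consequence of the argument.

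### 6.2. Proof.

If $\Lambda$ is empty, then zero is feasible for (2.4) and is its only solution. So assume that $\Lambda$ is nonempty, whence $\kappa>0$. Since $\varepsilon\ge\|r\|_2$, hypothesis (6.1) lets us write
$$\delta^2=\|r\|_2^2+R^2\qquad\text{with}\qquad R/\kappa\ge\rho/\eta.$$

Suppose that $b$ is feasible and is not supported on $\Lambda$. The Projection Lemma, with $\gamma=R/\kappa$, provides $x$ supported on $\Lambda$ and $\sigma>0$ such that
$$\|x\|_1=\|b\|_1-\sigma\qquad\text{and}\qquad E(x)\le\delta^2+2R\sigma/\kappa.$$
The Repair Lemma, with $h=\sigma/\kappa$, provides a feasible $y$ supported on $\Lambda$ with $\|\Phi(y-x)\|_2<\sigma/\kappa$. By (3.1) and the definition of $\kappa$,
$$\|y\|_1\ \le\ \|x\|_1+\kappa\|\Phi(y-x)\|_2\ <\ \|x\|_1+\sigma\ =\ \|b\|_1.$$
Thus $b$ is not a solution, which proves (a).

Part (b) holds because $b_\star$ is feasible at tolerance $\delta$. By (a) and (3.2) we have $\|\Phi(b_\star-c_{\rm opt})\|_2\le\delta$, and (3.1) gives (c).

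Finally, two distinct solutions would have the same positive $\ell_1$ norm, and both would lie in $\mathbb C^\Lambda$. By strict convexity, their midpoint would satisfy $E<\delta^2$. Multiplying the midpoint by a number slightly less than one would give a feasible vector of smaller $\ell_1$ norm than the solutions. This proves (d). ∎

### 6.3. Comparison with Earlier Proofs.

The proof in [Tro04b] solves a restricted program and obtains a positive multiplier from the Karush–Kuhn–Tucker theorem. It bounds that multiplier using subgradients and the duality of operator norms. It then passes through the penalized problem to certify one solution, and it excludes the others with the noiseless recovery theorem. Lemma 4.3 takes the place of this whole chain.

The direct proof also explains the constant in (6.1). If $b$ has mass $t$ outside $\Lambda$, projection saves at least $\eta t$ in norm and adds at most $2\rho t$ to the squared error. For $R>0$, a step of length at most $\rho t/R$ in signal space removes the excess, at an $\ell_1$ cost of at most $\kappa\rho t/R$. The saving covers the cost as soon as $R\ge\kappa\rho/\eta$.

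## 7. Horizons

The proof of support inclusion uses subadditivity of the objective and makes no appeal to convex duality. It therefore extends to the nonconvex quasi-norms $\|\cdot\|_p$ with $0<p<1$.

**Proposition 7.1.** *Let $0<p\le1$, and let $\Lambda$ index a nonempty sub-dictionary. Put*
$$\eta_p=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^+\varphi_\omega\|_p^p,\qquad \kappa_p=\max_{\|v\|_2=1}\|\Phi_\Lambda^+v\|_p.$$
*Assume that $\eta_p>0$ and that $\delta^2=\|r\|_2^2+R^2$ with $R\ge\kappa_p\,\rho\,\eta_p^{-1/p}$. Then every global minimizer of $\|b\|_p$ subject to $E(b)\le\delta^2$ is supported on $\Lambda$.*

*Proof.* Let $b$ be feasible with $t=(\sum_{\omega\notin\Lambda}|b_\omega|^p)^{1/p}>0$. Put $x=\Phi_\Lambda^+\Phi b$ and $h=\eta_p^{1/p}t/\kappa_p$. Subadditivity of $\|\cdot\|_p^p$ gives $\|x\|_p^p\le\|b\|_p^p-\eta_pt^p$. Since $\sum_{\omega\notin\Lambda}|b_\omega|\le t$, identity (4.2) gives $E(x)\le\delta^2+2\rho t\le\delta^2+2Rh$. Lemma 4.3 and (3.1) then provide a feasible $y$ with
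$$\|y\|_p^p<\|x\|_p^p+(\kappa_ph)^p\le\|b\|_p^p.\qquad∎$$

We make no uniqueness claim for $p<1$, since the midpoint argument does use convexity. The Euclidean error enters through (3.2) and (4.2), and we leave open whether other error measures admit a comparable repair step.
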